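\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Ni}{\mathcal N_i}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{Cucker-Smale flocking on sparse random digraphs with time delay and communication failures, under conditions independent of the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cucker-Smale model with bounded pair-dependent time delays and communication failures subject to a Persistence Excitation Condition. The $N$ agents interact through a $k$-regular digraph, with rates normalized by $k$. The influence function is bounded and decays no faster than $r^{-\beta}$. On general digraphs, the known flocking conditions deteriorate with the depth, and therefore with $N$. We remove this dependence for $\beta<1/2$ on expanding, locally sparse digraphs, a class that contains almost every large $k$-regular digraph. If $k$ is large, exponential flocking holds when the initial velocities and link lengths are at most a small power of $k$. For every $k\ge3$, it holds for bounded data with a small enough velocity spread. None of these conditions involves $N$. On expanders whose degree is at least a suitable power of $\ln N$, the large-data result extends to all $\beta<1$.
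\end{abstract}

\section{Introduction}
The Hegselmann-Krause model \cite{HK} and the Cucker-Smale model \cite{CS} describe how a population comes to agree on an opinion or on a velocity. When each agent interacts with all the others, the Cucker-Smale model is well understood. If the influence function decays like $r^{-\beta}$, every solution flocks for $\beta\le1$, while for $\beta>1$ a condition on the initial data is needed \cite{CS,HL}. The conditions can be stated independently of the number $N$ of agents, which makes them meaningful for large populations.

Real communication is delayed and intermittent. Flocking with delays of arbitrary size was proved in \cite{Cartabia,Cont}, and communication failures were studied in \cite{Bonnet,BCGR}. For universal interaction, with delays and with failures common to all the links, a flocking rate independent of $N$ was obtained in \cite{Cont2}.

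Moreover, a member of a large group follows only a few others, who need not follow it in return. Apart from special structures such as hierarchical leadership \cite{Shen}, the known flocking conditions on a digraph deteriorate with its depth $\gamma$, or with a similar graph distance \cite{DQ,DHK,Cotil}. Cicolani, Continelli and Pignotti \cite{CCP} treat delays, failures and non-universal interaction together. They prove that every solution flocks if the influence function $\tilde\psi$ satisfies
$$\int_0^{\infty}\Big(\min_{[0,r]}\tilde\psi\Big)^{\gamma}dr=\infty ,$$
which for a power law means $\beta\le1/\gamma$. In \cite{CCP2}, the depth is replaced by the distance from a root. If each agent listens to $k$ agents and is heard by $k$ agents, both distances are at least $\log_kN-1$. Thus these results cover no fixed exponent $\beta>0$ as the population grows.

In this paper we show that, on a typical network of this kind, the conditions for flocking need not involve the depth or the number of agents. We allow arbitrary bounded delays and arbitrary failures satisfying the Persistence Excitation Condition, and we normalize the rates by $k$. The influence function is bounded, is at least a multiple of $(1+r)^{-\beta}$, and need not be monotone. The digraph has an expansion property and a local sparsity property. For fixed $k\ge3$, a random $k$-regular digraph has both with probability tending to one. Our main result, Theorem \ref{main}, gives exponential flocking in three cases.
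\begin{itemize}
\item For $\beta<1/2$ and large $k$, flocking holds for all data of size at most $k^\delta$, where $\delta>0$ is a constant. Hence data of any given size flock with a number of links per agent that does not depend on $N$.
\item For $\beta<1/2$ and any $k\ge3$, flocking holds for data of a given size when the velocity spread is below a threshold that does not depend on $N$.
\item For $\beta<1$, the first statement remains true, without local sparsity, if $k$ exceeds a suitable power of $\ln N$.
\end{itemize}
Unlike the theorem of \cite{CCP}, these statements restrict the data and the digraph. We do not know whether $1/2$ is the optimal exponent in bounded degree.

The usual proofs bound the position diameter and deduce a lower bound on all the communication rates. That route cannot give conditions independent of $N$, because even small data can spread over a distance of order $\ln N$ (Remark \ref{limits}). We allow some links to become very long and weak, and we control how many they are. A set containing a fraction $e^{-n}$ of the agents is almost a forest on length scales much smaller than $n$. We show that such a set cannot keep its own velocity for much longer than $n^{1+\nu}$, provided that nearly all its links have strength at least $n^{-\nu}$, with $\nu<1$. During that time its links weaken at worst to about $n^{-\beta(1+\nu)}$. The two estimates sustain each other at all scales $n$ if $\beta(1+\nu)<\nu$, and such a $\nu<1$ exists exactly when $\beta<1/2$.

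We use some known ideas. A representation of the velocities by a backward random walk was used, without delays, by Cotil \cite{Cotil}. Lemma \ref{doeblin} adapts the propagation along paths of \cite{CCP}. The spectral estimates on sets are standard \cite{HLW}, and the iteration on shrinking exceptional sets is in the spirit of De Giorgi's method. Related results exist for random walks. Doron, Moshkovitz, Oh and Zuckerman \cite{DMOZ} show that adversarially biased walks on lossless expanders accumulate entropy. Olesker-Taylor, Sauerwald and Sylvester \cite{OSS} show that undirected expanders keep their spectral gap when adjacent edge weights are almost equal, but can lose it when their ratio is a large constant. Here the ratios have no bound independent of $N$, and they are produced by the solution itself.

Section \ref{first} contains a consensus theorem for the first-order model with rare weak links. In Section \ref{second} we prove that the second-order model generates only such links, and we deduce the flocking result.

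\section{The first-order alignment model}\label{first}
Let $\mathcal G$ be a digraph without loops on $\{1,\dots,N\}$. We denote by $\Ni$ the set of agents that transmit information to $i$, and we call them the neighbors of $i$. The arcs are the pairs $(i,j)$ with $j\in\Ni$, and paths follow the arcs. Throughout the paper $\mathcal G$ is \emph{$k$-regular}, with $k\ge3$: every $\Ni$ has $k$ elements, and every agent belongs to $k$ of these sets.

We consider real opinions $u_i$, with continuous initial data on $[-\tau,0]$, evolving by
\begin{equation}\label{lin}
\frac{d}{dt}u_i(t)=\frac1k\sum_{j\in\Ni}\alpha_{ij}(t)b_{ij}(t)\big(u_j(t-\tau_{ij}(t))-u_i(t)\big),\qquad\text{a.e. }t>0.
\end{equation}
The delays $\tau_{ij}:[0,\infty)\to[0,\tau]$ are continuous. The rates $b_{ij}:[0,\infty)\to[0,K]$ are arbitrary measurable functions, so each coordinate of a solution of a Hegselmann-Krause type model solves a system of this form. The weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable and satisfy the Persistence Excitation Condition:
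\begin{itemize}
\item[\bf(PE)] there are $T,\tilde\alpha>0$ such that $\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\tilde\alpha$ for every arc $(i,j)$ and every $t\ge0$.
\end{itemize}

The \emph{density} of a set $S$ of agents is $\mu(S):=|S|/N$. For $f\in\R^N$ we put $\|f\|^2:=\frac1N\sum_if_i^2$ and $(Qf)_i:=\frac1k\sum_{j\in\Ni}f_j$. The expansion and local sparsity properties are the following.
\begin{itemize}
\item[\bf(G1)] If $\sum_if_i=0$, then $\|Qf\|\le\lambda\|f\|$, where $\lambda:=\min\{0.99,\,2/\sqrt k\}$.
\item[\bf(G2)] For every integer $L\ge1$, every set $S$ with $\mu(S)\le k^{-8L}$ contains at most $(1+1/L)|S|$ arcs.
\end{itemize}

\begin{prop}\label{random}
Fix $k\ge3$. A uniformly chosen $k$-regular digraph on $N$ vertices satisfies {\bf(G1)} and {\bf(G2)} with probability tending to $1$ as $N\to\infty$.
\end{prop}

For $\theta>0$, let $\B(\theta)$ be the set of agents $i$ such that $b_{ij}(t)<\theta$ for some $j\in\Ni$ and some $t\ge0$. We fix two exponents with $0<\nu<a-1$, and we call $K,T,\tilde\alpha,\tau,\nu,a$ the \emph{structural constants}. In place of a uniform lower bound on the rates, we assume that
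\begin{equation}\label{W}
\mu\big(\B(n^{-\nu})\big)\le e^{-4n}\qquad\text{for all real }n\ge n_0 .
\end{equation}

\begin{thm}\label{cons}
There is $n_*\ge3$, depending only on the structural constants, with the following property. Assume {\bf(PE)}, {\bf(G1)} and \eqref{W} with $n_0\ge n_*$. Assume also one of the conditions
\begin{itemize}
\item[\rm(A)] {\bf(G2)} holds, $a<2$ and $\ln k\le n_0^{1-a/2}$;
\item[\rm(B)] $\ln N<n_0$.
\end{itemize}
Let $u$ solve \eqref{lin}, with initial values in an interval of length $D_0$. Then there is $u^*\in\R$ such that
\begin{equation}\label{cons1}
\max_i|u_i(t)-u^*|\le2D_0\exp\Big(-\frac{t}{M(n_0+\ln N)^a}\Big),\qquad\forall t\ge0,
\end{equation}
\begin{equation}\label{cons2}
\mu\Big\{i:\int_0^\infty|u_i(t)-u^*|\,dt>MD_0n^a\Big\}\le e^{-6n},\qquad\forall n\ge n_0 .
\end{equation}
The constant $M\ge1$ depends only on the structural constants, $k$ and $n_0$. If $n_0^{3a}\le k$, it depends only on the structural constants.
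\end{thm}

\subsection{Preliminary lemmas}
We first check the assumptions on the digraph.

\begin{proof}[Proof of Proposition \ref{random}]
Give each vertex $k$ tails and $k$ heads, and match tails with heads uniformly at random. The probability of obtaining neither loops nor repeated arcs is bounded away from zero as $N\to\infty$ \cite{Bender}. Conditionally on this event, the digraph is uniform. So it suffices to prove each property before this conditioning.

Conditionally on having no repeated arcs, $kQ$ is the biadjacency matrix of a uniform $k$-regular bipartite graph. By \cite{BDH}, its second singular value is at most $2\sqrt{k-1}+o(1)$ with probability tending to $1$. Since $2\sqrt{k-1}<k\lambda$, this gives {\bf(G1)}.

For {\bf(G2)}, fix a size $1\le s\le k^{-8}N$. It is enough to consider the largest $L$ with $s/N\le k^{-8L}$. Let $r=\lfloor s/L\rfloor+1$, so that $s<rL$. The probability that some $s$ vertices contain at least $s+r$ arcs is at most
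$$\binom Ns\binom{ks}{s+r}\Big(\frac sN\Big)^{s+r}\le e^s(ek)^{s+r}\Big(\frac sN\Big)^r\le k^{5rL}k^{-6rL}\Big(\frac sN\Big)^{1/4}\le k^{-s}\Big(\frac sN\Big)^{1/4}.$$
The sum over $s$ is $O(N^{-1/4})$.
\end{proof}

In the rest of this section the hypotheses of Theorem \ref{cons} are in force. We use without comment inequalities that hold for all $n$ larger than a number depending only on the structural constants; these determine $n_*$. The lemmas apply to solutions with continuous data on any interval $[t_0-\tau,t_0]$, $t_0\ge0$. We set
$$T_1:=T+2\tau,\qquad c_0:=\tfrac14\tilde\alpha e^{-KT_1},\qquad w_{ij}:=\tfrac1k\alpha_{ij}b_{ij}.$$

\begin{defn}
Let $t\ge t_0\ge0$. The \emph{backward walk} from $(i,t)$ with \emph{level} $t_0$ consists of an agent and a clock, initially $i$ and $t$. The clock decreases at unit speed. When the walk is at $l$ and the clock shows $s$, it jumps to $j\in\mathcal N_l$ at rate $w_{lj}(s)$, and the clock is then reset to $s-\tau_{lj}(s)$. We say that this jump is made at clock $s$. The walk stops as soon as the clock is at most $t_0$. Its final state is denoted by $(Y,\zeta)$, so that $\zeta\in[t_0-\tau,t_0]$.
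\end{defn}

\begin{lem}\label{walk}
The backward walk has the following properties.
\begin{itemize}
\item[\rm(i)] The number of jumps made at clocks in a given interval of length $h$ is stochastically dominated by a Poisson variable of mean $Kh$.
\item[\rm(ii)] Every solution satisfies $u_i(t)=\mathbb E\,u_Y(\zeta)$.
\item[\rm(iii)] Let $i=i_0,\dots,i_r$ be a path with $i_0,\dots,i_{r-1}\notin\B(\theta)$, and let $t\ge t_0+r(T+\tau)$. With probability at least $e^{-K(t-t_0)}(\theta\tilde\alpha/k)^r$, the walk follows this path, waits at most $T$ before each jump, and stops at $(i_r,t_0)$.
\end{itemize}
\end{lem}
\begin{proof}
The total rate $w_l:=\sum_{j\in\mathcal N_l}w_{lj}$ is at most $K$ and the clock never increases. This gives (i). By variation of constants,
$$u_i(t)=e^{-\int_{t_0}^tw_i}u_i(t_0)+\sum_{j\in\Ni}\int_{t_0}^tw_{ij}(s)e^{-\int_s^tw_i}\,u_j(s-\tau_{ij}(s))\,ds .$$
This is the decomposition according to the first jump. Iterating it $m$ times gives (ii), up to an error bounded by a constant times the probability of at least $m$ jumps. The error tends to zero by (i).

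The density of the jump times along the path in (iii) is at least $e^{-K(t-t_0)}$ times the product of the $r$ rates. We integrate each jump time over its window of length $T$, starting from the last one. By {\bf(PE)}, each integration gives a factor at least $\theta\tilde\alpha/k$. After the $r$ jumps the clock is still at least $t_0$.
\end{proof}

By (ii), an interval containing all the opinions on $[t_0-\tau,t_0]$ contains them at all later times. We refer to this as the maximum principle.

\begin{defn}
For a closed interval $J$ and $\eta\ge0$, let $J[\eta]:=J+[-\eta,\eta]$. The \emph{exceptional set} of a solution $u$ is
$$E(J,t):=\{i:\ u_i(s)\notin J\text{ for some }s\in[t-\tau,t]\}.$$
\end{defn}
Since the distance from $J$ is convex, Lemma \ref{walk}(ii) gives
\begin{equation}\label{dist}
\operatorname{dist}(u_i(t),J)\le\PP\big(Y\in E(J,t_0)\big)\qquad\text{whenever }E(J[1],t_0)=\emptyset .
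\end{equation}

For an integer $L\ge1$, let $S^{(L)}$ be the set of agents from which $S$ is reached by a path of length at most $L$. Then $S\subset S^{(L)}$ and $\mu(S^{(L)})\le k^{L+1}\mu(S)$. Let $\Phi_L(S)$ be the set of agents with at least three neighbors in $S^{(L)}$. Although $S^{(L)}$ may be much larger than $S$, the set $\Phi_L(S)$ is smaller.

\begin{lem}\label{branch}
If {\bf(G2)} holds and $\mu(S)\le k^{-130L}$, then $|\Phi_L(S)|\le\frac23|S|$.
\end{lem}
\begin{proof}
Otherwise $S\neq\emptyset$, and there is $V\subset\Phi_L(S)$ with $|V|=\lceil2|S|/3\rceil\le|S|$. For each agent of $V$, choose three neighbors in $S^{(L)}$ and a shortest path from each of them to $S$. Let $H$ be the union of $S$, $V$ and these paths. Then
$$|H|\le|S|+(1+3L)|V|\le5L|S|,\qquad\mu(H)\le k^{-128L}.$$
Each agent of $H\setminus S$ has a neighbor in $H$, and each agent of $V$ has at least three. So the number of arcs in $H$ is at least
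$$|H|-|S|+2|V|\ge|H|+\frac{|S|}3\ge\Big(1+\frac1{15L}\Big)|H| .$$
This contradicts {\bf(G2)} with $16L$ in place of $L$.
\end{proof}

The next two lemmas shrink the range of the opinions outside a set of density $e^{-n_0}$. The first holds for every degree. The second gives better constants when the degree is large.

\begin{lem}\label{doeblin}
There are $\Gamma\in(0,1/2]$ and $s_0>0$, depending only on the structural constants, $k$ and $n_0$, with the following property. If $E([0,1],t_0)=\emptyset$, then there is an interval $J\subset[0,1]$ of length $1-\Gamma$ such that $\mu(E(J,t_0+s_0))\le e^{-n_0}$.
\end{lem}
\begin{proof}
Let $\theta=n_0^{-\nu}$. Replacing $u$ by $1-u$ if necessary, we may assume that $A_0:=\{i:u_i(t_0)\le1/2\}$ has density at least $1/2$. Let $A_{r+1}$ consist of $A_r$ and of the agents outside $\B(\theta)$ that have a neighbor in $A_r$. Let $C_r$ be the complement of $A_r$, and put $p_r=\mu(C_r)\le1/2$. On $C_{r+1}\setminus\B(\theta)$ we have $Q\one_{C_r}=1$. Hence {\bf(G1)} and \eqref{W} give
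$$p_{r+1}\le\|Q\one_{C_r}\|^2+e^{-4n_0}\le p_r^2+\lambda^2p_r(1-p_r)+e^{-4n_0}\le0.995\,p_r+e^{-4n_0}.$$
For $r=\lceil200n_0\rceil$ we get $p_r\le\frac12e^{-n_0}+200e^{-4n_0}\le e^{-n_0}$.

Put $s_0=r(T+\tau)+\tau$ and $2\Gamma=e^{-Ks_0}(\theta\tilde\alpha/k)^r$, noting that $\theta\tilde\alpha\le1$. Let $i\in A_r$ and $t\in[t_0+s_0-\tau,t_0+s_0]$. By Lemma \ref{walk}(iii), the walk from $(i,t)$ stops in $A_0\times\{t_0\}$ with probability at least $2\Gamma$. Thus $u_i(t)\le1-\Gamma$, and we take $J=[0,1-\Gamma]$.
\end{proof}

\begin{lem}\label{large}
If $n_0^{3a}\le k$, the conclusion of Lemma \ref{doeblin} holds with $\Gamma=1/2$ and some $s_0\le2n_0^a$.
\end{lem}
\begin{proof}
Write $n=n_0$, $\theta=n^{-\nu}$, $h=n^{a-1}$ and $\epsilon=8n^{-3a/2}$. Then $\epsilon\ge4\lambda$, and $\theta h$ is a positive power of $n$. By {\bf(G1)} and Chebyshev's inequality, for every set $U$ and every $y>0$,
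\begin{equation}\label{cheb}
\mu\{|Q\one_U-\mu(U)|\ge y\}\le\lambda^2y^{-2}\mu(U).
\end{equation}
So $\Psi(U):=\{Q\one_U>\epsilon\}$ has density at most $\mu(U)/4$ when $\mu(U)\le\epsilon/2$.

Let $\mu(S)\le\epsilon/4$. The sets $U_0=S$, $U_{m+1}=S\cup\Psi(U_m)$ increase, and by induction their density is at most $\frac43\mu(S)$. Their limit $\bar S\supset S$ satisfies
$$\Psi(\bar S)\subset\bar S,\qquad\mu(\bar S)\le\tfrac43\mu(S),\qquad\mu(\Psi(\bar S))\le\tfrac13\mu(S).$$
A walk started outside $\Psi(\bar S)$ remains outside $\Psi(\bar S)$ until one of its jumps lands in $\bar S$. Until then, such jumps have rate at most $\epsilon K$. Hence, for this walk,
\begin{equation}\label{enter}
\PP(\text{a jump lands in $\bar S$ before the clock has decreased by }s)\le\epsilon Ks .
\end{equation}

\emph{Step 1: shrinking the interval.} Let $t_m=t_0+mT_1$ and $m_1=\lceil h\rceil$. Let $z_m$ be a median of the numbers $u_i(t_m)$, and put
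$$A_m^-=\{i:u_i(t_m)\le z_m\},\qquad A_m^+=\{i:u_i(t_m)\ge z_m\}.$$
Let $S$ consist of $\B(\theta)$ and of the agents with fewer than $k/4$ neighbors in one of the sets $A_m^\pm$, $0\le m<m_1$. By \eqref{cheb}, $\mu(S)\le e^{-4n}+2m_1\epsilon^2\le\epsilon/8$. Let $J_m=[p_m,q_m]$ be the smallest interval with $E(J_m,t_m)\subset\bar S$. It contains $z_m$, because $\mu(\bar S)<1/2$.

Take $m<m_1$, $i\notin\bar S$ and $t\in[t_{m+1}-\tau,t_{m+1}]$, and consider the walk from $(i,t)$ with level $t_m$. By Lemma \ref{walk}(iii), summed over the neighbors in $A_m^-$, it stops in $A_m^-\times\{t_m\}$ with probability at least $c_0\theta$. By \eqref{enter}, it stops in $\bar S$ with probability at most $\epsilon KT_1$. Therefore
$$q_{m+1}\le q_m-c_0\theta(q_m-z_m)+\epsilon KT_1 .$$
With the symmetric bound for $p_{m+1}$, we get $|J_{m+1}|\le(1-c_0\theta)|J_m|+2\epsilon KT_1$. Consequently
$$|J_{m_1}|\le e^{-c_0\theta h}+2\epsilon KT_1m_1\le\tfrac14,\qquad\mu(E(J_{m_1},t_{m_1}))\le\epsilon/4 .$$

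\emph{Step 2: shrinking the exceptional set.} Let $t\ge t_0$, let $J$ meet $[0,1]$, and suppose that $S:=E(J,t)$ has density at most $\epsilon/4$. Start a walk with level $t$ from an agent outside $\Psi(\bar S)\cup\B(\theta)$, at a time in $[t+h-\tau,t+h]$. It can stop in $S$ only if it never jumps or if a jump lands in $\bar S$. By {\bf(PE)} and \eqref{enter}, this has probability at most
$$\eta:=e^{-\theta\tilde\alpha\lfloor(h-\tau)/T\rfloor}+\epsilon Kh .$$
By \eqref{dist}, we obtain $\mu(E(J[\eta],t+h))\le\frac13\mu(S)+e^{-4n}\le\epsilon/4$.

We apply Step 2 $\lceil n\rceil$ times after Step 1. The density of the exceptional set becomes at most $3^{-n}\epsilon+\frac32e^{-4n}\le e^{-n}$. Since $n\epsilon h=8n^{-a/2}$, the length of the interval is at most $\frac14+2\lceil n\rceil\eta\le\frac12$. Its intersection with $[0,1]$ is contained in a subinterval of $[0,1]$ of length $1/2$. The elapsed time is $s_0=m_1T_1+\lceil n\rceil h\le2n^a$.
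\end{proof}

\subsection{Consensus estimate}
The following proposition is the main step. It says that a small exceptional set dies out and barely moves the other agents.

\begin{prop}\label{key}
Let $n\ge n_0$. Suppose that $E(J[1],t_0)=\emptyset$ and $\mu(E(J,t_0))\le e^{-n}$. Then
\begin{equation}\label{pers}
\mu\big(E(J[2n^{-2a}],t)\big)\le\exp\Big(-\frac12\max\Big\{n,\Big(\frac{t-t_0}{20}\Big)^{1/a}\Big\}\Big),\qquad\forall t\ge t_0 .
\end{equation}
\end{prop}
\begin{proof}
In case (B) the set $E(J,t_0)$ is empty, and the maximum principle applies. Assume (A). We claim that
\begin{equation}\label{block}
\mu\big(E(J[n^{-2a}],t)\big)\le
\begin{cases}e^{-n/2},& t_0\le t\le t_0+10n^a,\\ e^{-2n},& t=t_0+10n^a .\end{cases}
\end{equation}

\emph{Step 1: a shrinking sequence of sets.} Let $\theta=n^{-\nu}$, $h=n^{a-1}$ and $L=\lceil(4K+1)h\rceil$. By (A), we have $L\ln k\le(4K+2)n^{a/2}$ with $a<2$. Hence $k^{130L}\le e^{n/10}$. Define
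$$S_0=E(J,t_0),\qquad S_{m+1}=\Phi_L(S_m)\cup\B(\theta).$$
By induction, Lemma \ref{branch} and \eqref{W} give
\begin{equation}\label{Sm}
\mu(S_m)\le(2/3)^me^{-n}+3e^{-4n}\le2e^{-n}\le k^{-130L}.
\end{equation}

\emph{Step 2: a walk that ends in $S_0$ is likely to visit all these sets.} Put $I_l=(t_0+(l-1)h,\,t_0+lh]$ for $l\ge0$. Let $0\le m\le10n$, $s\in I_{m+1}$ and $i\notin S_m^{(L)}$. Consider the walk from $(i,s)$ with level $t_0$. Let $A_l$ be the event that it visits $S_l\times I_l$. Since $h>\tau$, the event $\{Y\in S_0\}$ is contained in $A_0$.

Let $G$ be the event that, for each $0\le l\le m$, at most $L$ jumps are made at clocks in $I_l\cup I_{l+1}$. Lemma \ref{walk}(i) and the exponential Markov inequality give
$$\PP(G^c)\le(m+1)e^{2Kh(e-1)-L}\le(m+1)e^{-h}.$$
Moreover $G\cap A_m=\emptyset$, because $i\notin S_m^{(L)}$.

Fix $l<m$. Call a jump an \emph{escape} if it is made at a clock in $I_{l+1}$ and lands outside $S_l^{(L)}$. After an escape, more than $L$ jumps are needed to reach $S_l$. So there is no escape on $G\cap A_l$.

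From the moment the clock enters $I_{l+1}$, divide the walk into trials. A trial ends at the next jump, or after a waiting time $T$ if no jump has occurred. The clock enters $I_{l+1}$ within $\tau$ of its right endpoint, and each trial lowers it by at most $T+\tau$. Hence the first $\lfloor h/T_1\rfloor-1\ge h/(2T_1)$ trials take place in $I_{l+1}$. If $A_{l+1}$ fails, they all begin outside $S_{l+1}$.

An agent outside $S_{l+1}$ is not in $\B(\theta)$, and it has at least $k-2\ge k/4$ neighbors outside $S_l^{(L)}$. By Lemma \ref{walk}(iii) with $r=1$, a trial beginning at such an agent ends with an escape with conditional probability at least $c_0\theta$. Conditioning successively on the trials, we find
$$\PP\big((G\cap A_l)\setminus A_{l+1}\big)\le e^{-c_0\theta h/(2T_1)}.$$
We sum over $l<m$. Since $\theta h=n^{a-1-\nu}$ is a positive power of $n$,
$$\PP(Y\in S_0)\le(10n+1)\big(e^{-h}+e^{-c_0\theta h/(2T_1)}\big)\le n^{-2a}.$$
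By \eqref{dist}, we conclude that $u_i(s)\in J[n^{-2a}]$.

\emph{Step 3: conclusion.} For $s\in[t_0-\tau,t_0]$ and $i\notin S_0^{(L)}$, we have $u_i(s)\in J$ by definition. A window $[t-\tau,t]$ meets at most two of the intervals $I_l$. So, for $t_0\le t\le t_0+10nh$, the set $E(J[n^{-2a}],t)$ is covered by two of the sets $S_m^{(L)}$. By \eqref{Sm}, its density is at most $4k^{L+1}e^{-n}\le e^{-n/2}$. If $t=t_0+10nh$, both indices exceed $10n-2$, and the density is at most $8k^{L+1}e^{-4n}\le e^{-2n}$. This proves \eqref{block}.

Finally, apply \eqref{block} successively with the parameters $n,2n,4n,\dots$. The enlargements of $J$ add up to less than $2n^{-2a}$. The stage with parameter $n'$ ends before $t_0+20(n')^a$, and during it the density is at most $e^{-n'/2}$. This gives \eqref{pers}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cons}]
Take $\Gamma$ and $s_0$ from Lemma \ref{large} if $n_0^{3a}\le k$, and from Lemma \ref{doeblin} otherwise. Put $M_0=\max\{2,s_0n_0^{-a}\}+20\cdot6^a$. All the constants below depend only on $\Gamma$, $M_0$ and $a$, which gives the stated dependence of $M$. We may assume that $D_0=1$ and that $u$ takes values in $[0,1]$.

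\emph{Step 1: contraction.} We claim that, for any solution with $E(I,t_0)=\emptyset$, there is an interval $I'\subset I$ such that
\begin{equation}\label{growth}
|I'|\le(1-\Gamma/2)|I|,\qquad\mu\big(E(I',t_0+M_0n^a)\big)\le e^{-3n},\quad\forall n\ge n_0 .
\end{equation}
It suffices to consider $I=[0,1]$. The interval $J$ of Lemma \ref{doeblin} or \ref{large} satisfies $I\subset J[\Gamma]$. Apply Proposition \ref{key} to the solution divided by $\Gamma$, at time $t_0+s_0$ and with parameter $n_0$. Since $M_0n^a-s_0\ge20(6n)^a$, we obtain \eqref{growth} with $I'=I\cap J[2\Gamma n_0^{-2a}]$.

For $n=n_0+\ln N$, the exceptional set in \eqref{growth} is empty. So the range of the opinions over a window of length $\tau$ contracts by the factor $1-\Gamma/2$ in each time $M_0(n_0+\ln N)^a$. These ranges are nested, and they shrink to a point $u^*$. This proves \eqref{cons1} for $M\ge2M_0/\Gamma$.

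\emph{Step 2: contraction of the bulk.} Define $\varrho\in(1,2)$ by $\varrho^{-2a}=1-\Gamma/4$, and let
$$n_m=\varrho^mn_0,\qquad t_0=0,\qquad t_{m+1}=t_m+M_0n_m^a .$$
Starting from $J_0=[0,1]$, we construct intervals $J_m\subset[0,1]$ with
\begin{equation}\label{Jm}
\mu(E(J_m,t_m))\le e^{-n_m},\qquad|J_m|\le\frac4\Gamma\varrho^{-2am}.
\end{equation}
Given $J_m$, write $u=u'+u''$, where $u'$ is the solution of \eqref{lin} whose data on $[t_m-\tau,t_m]$ are the projections of those of $u$ onto $J_m$. By linearity $u''$ is also a solution. Its data lie in $[-1,1]$ and vanish outside $E(J_m,t_m)$.

Apply \eqref{growth} to $u'$ with $I=J_m$, and Proposition \ref{key} to $u''$ with $J=\{0\}$, in both cases with $n=n_m$. Outside a set of density $2e^{-3n_m}\le e^{-n_{m+1}}$, the values of $u$ on $[t_{m+1}-\tau,t_{m+1}]$ then lie in $J_{m+1}:=I'[2n_m^{-2a}]\cap[0,1]$. Since $4n_0^{-2a}\le1$,
$$|J_{m+1}|\le\Big(1-\frac\Gamma2\Big)\frac4\Gamma\varrho^{-2am}+\varrho^{-2am}=\frac4\Gamma\varrho^{-2a(m+1)} .$$
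This completes the construction.

\emph{Step 3: integration in time.} Let $\hat J_l=J_l[2n_l^{-2a}]$. By \eqref{Jm} and Proposition \ref{key},
\begin{equation}\label{hat}
\mu(E(\hat J_l,t))\le e^{-n_l/2}<1,\qquad\forall t\ge t_l .
\end{equation}
All the opinions converge to $u^*$, so $u^*\in\hat J_l$. Also $|\hat J_l|\le5\Gamma^{-1}\varrho^{-2al}$, and therefore
$$\sum_{l\ge0}(t_{l+1}-t_l)|\hat J_l|\le M_1n_0^a$$
for a constant $M_1$. Fix $n\ge n_0$ and a constant $A>1$, and let $m$ be the first index with $n_m\ge An$. Then $t_m\le M_0(2An)^a/(\varrho^a-1)$. Set
$$Z_i=\sum_{l\ge m}\int_{t_l}^{t_{l+1}}\one_{\{u_i(t)\notin\hat J_l\}}\,dt .$$
By \eqref{hat}, for a constant $M_2$ independent of $A$,
$$\frac1N\sum_iZ_i\le M_0\sum_{l\ge m}n_l^ae^{-n_l/2}\le M_2e^{-An/4}.$$
We choose $A$ so that $M_2e^{-An/4}\le e^{-6n}$ for all $n\ge1$. Then $\mu\{Z_i>1\}\le e^{-6n}$. Every agent with $Z_i\le1$ satisfies
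$$\int_0^\infty|u_i(t)-u^*|\,dt\le t_m+M_1n_0^a+1\le Mn^a$$
if $M$ is large enough. This proves \eqref{cons2}.
\end{proof}

\section{The second-order alignment model}\label{second}
Let $x_i(t),v_i(t)\in\R^d$ be the position and the velocity of agent $i$. With the digraph, the delays and the weights of Section \ref{first}, we consider
\begin{equation}\label{cs}
\begin{cases}
\dfrac{d}{dt}x_i(t)=v_i(t),\\[2mm]
\dfrac{d}{dt}v_i(t)=\dfrac1k\displaystyle\sum_{j\in\Ni}\alpha_{ij}(t)\,\tilde\psi(r_{ij}(t))\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),
\end{cases}
\end{equation}
where $r_{ij}(t):=|x_i(t)-x_j(t-\tau_{ij}(t))|$. This is the model of \cite{CCP}, with the factor $1/(N-1)$ replaced by $1/k$. The two factors agree for universal interaction, and $1/k$ prevents the interaction on a sparse digraph from vanishing as $N\to\infty$. The influence function is continuous and satisfies, for some $K_0>0$ and $0\le\beta<1$,
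\begin{equation}\label{psi}
K_0(1+r)^{-\beta}\le\tilde\psi(r)\le K,\qquad\forall r\ge0 .
\end{equation}
The initial data are continuous on $[-\tau,0]$. With $s,s'$ ranging over this interval, we set
$$C_0^V:=\max_{i,s}|v_i(s)|,\qquad F_0:=\max_{i,j,s,s'}|v_i(s)-v_j(s')|,$$
$$X_0:=\tau C_0^V+\max_{i,s}\max_{j\in\Ni}|x_i(0)-x_j(s)| .$$
Only distances between linked agents enter $X_0$. The position and velocity diameters are $d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and $d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|$.

\begin{defn}
A solution of \eqref{cs} \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{main}
Assume {\bf(PE)}, {\bf(G1)} and \eqref{psi}, and fix $a>1/(1-\beta)$. There are $k_0$ and $\delta>0$, depending only on $d,K,K_0,\beta,T,\tilde\alpha,\tau,a$, and for each $R>0$ there is $\varepsilon_0>0$, depending only on these parameters, $k$ and $R$, such that every solution of \eqref{cs} flocks in each of the following cases:
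\begin{itemize}
\item[\rm(i)] $\beta<1/2$, {\bf(G2)} holds, $k\ge k_0$ and $X_0+F_0\le k^\delta$;
\item[\rm(ii)] $\beta<1/2$, {\bf(G2)} holds, $k\ge3$, $X_0\le R$ and $F_0\le\varepsilon_0$;
\item[\rm(iii)] $\beta<1$, $k\ge k_0$ and $X_0+F_0+\ln N\le k^\delta$.
\end{itemize}
More precisely, there is $v^*\in\R^d$ such that
\begin{equation}\label{fl1}
\max_i|v_i(t)-v^*|\le CF_0\exp\Big(-\frac{t}{C(\ln N)^a}\Big),\qquad\forall t\ge0,
\end{equation}
\begin{equation}\label{fl2}
\mu\Big\{i:\int_0^\infty|v_i(t)-v^*|\,dt>CF_0n^a\Big\}\le e^{-n},\qquad\forall n\ge1,
\end{equation}
\begin{equation}\label{fl3}
d_X(t)\le d_X(0)+CF_0(\ln N)^a,\qquad\forall t\ge0 .
\end{equation}
The constant $C$ depends only on the listed parameters, on $k$ and, in case {\rm(ii)}, on $R$.
\end{thm}

\begin{oss}
By Proposition \ref{random}, cases (i) and (ii) apply to almost every large $k$-regular digraph. The delays, the failures and the data may be chosen after the digraph. By \eqref{fl2}, the average displacement of the agents in the frame moving with velocity $v^*$ is bounded independently of $N$. Case (iii) also applies to undirected networks, for instance to non-bipartite Ramanujan graphs \cite{HLW} of large enough degree.
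\end{oss}

\begin{oss}\label{limits}
The bound \eqref{fl3} cannot be made independent of $N$. Let $d=1$, and let $r\ge1$ be an integer with $k^{2r+2}<N$. There are two agents such that the sets reached from them in at most $r$ steps are disjoint. Give velocity $F_0$ to the first set and velocity $0$ to all other agents, and put all positions at the origin. By Lemma \ref{walk}, the velocities of the two agents differ by at least $F_0(1-2Kt/r)$. Hence $d_X$ reaches $F_0r/(4K)$, and $r$ can be of order $\log_kN$.

Case (iii) does not extend to $\beta>1$. Take $d=1$, an integrable $\tilde\psi$, no delays or failures, and all positions at the origin. Then
$$v_i(t)-v_i(0)=\frac1k\sum_{j\in\Ni}\int_0^{x_j(t)-x_i(t)}\tilde\psi(|r|)\,dr .$$
So flocking fails for every $k$ once $d_V(0)>2\int_0^\infty\tilde\psi$.
\end{oss}

\subsection{Preliminary lemmas}
Fix a solution of \eqref{cs}. We measure the stretching of the links of agent $i$ by the nondecreasing function
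$$\sigma_i(t):=\max_{j\in\Ni}\int_0^t|v_i(s)-v_j(s)|\,ds .$$

\begin{lem}\label{length}
For all $t\ge0$, all $i$ and all $j\in\Ni$,
$$|v_i(t)|\le C_0^V,\qquad d_V(t)\le F_0,\qquad r_{ij}(t)\le X_0+\sigma_i(t).$$
\end{lem}
\begin{proof}
Each coordinate of $v$ solves \eqref{lin} with $b_{ij}=\tilde\psi(r_{ij})$. By Lemma \ref{walk}(ii), the velocities remain in the convex hull of their initial values. This gives the first two bounds. If $t\ge\tau_{ij}(t)$, then
$$r_{ij}(t)\le|x_i(t)-x_j(t)|+\tau C_0^V\le X_0+\sigma_i(t).$$
Otherwise $t\le\tau$, and $r_{ij}(t)\le\tau C_0^V+|x_i(0)-x_j(t-\tau_{ij}(t))|\le X_0$.
\end{proof}

\subsection{The flocking estimate}
We now show that the rates produced by the solution satisfy \eqref{W}.

\begin{prop}\label{boot}
Assume {\bf(PE)}, {\bf(G1)} and \eqref{psi}. Let $0<\nu<a-1$, and let $n_0\ge n_*$ satisfy $d(k+1)\le e^{n_0}$ and one of the conditions {\rm(A)}, {\rm(B)}. Let $M$ be the constant of Theorem \ref{cons}. If
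\begin{equation}\label{close}
K_0\big(1+X_0+3dMF_0n^a\big)^{-\beta}\ge n^{-\nu},\qquad\forall n\ge n_0,
\end{equation}
then the rates $\tilde\psi(r_{ij})$ satisfy \eqref{W}. Moreover \eqref{fl1}--\eqref{fl3} hold, with $C$ depending only on $d,M,n_0,a$.
\end{prop}
\begin{proof}
We prove by induction on the integer $l\ge0$ that
\begin{equation}\label{ind}
\mu\{i:\sigma_i(l)>2dMF_0n^a\}\le e^{-4n},\qquad\forall n\ge n_0 .
\end{equation}
This is trivial for $l=0$. Assume it for some $l$, and define
$$b_{ij}(t)=\tilde\psi(r_{ij}(t))\quad\text{for }t\le l+1,\qquad b_{ij}(t)=K\quad\text{for }t>l+1 .$$
If $\sigma_i(l)\le2dMF_0n^a$, then $\sigma_i(l+1)\le\sigma_i(l)+F_0\le3dMF_0n^a$. In that case Lemma \ref{length}, \eqref{psi} and \eqref{close} give $b_{ij}(t)\ge n^{-\nu}$ for all $j\in\Ni$ and all $t\ge0$. So the rates $b_{ij}$ satisfy \eqref{W}.

Let $\hat v$ solve the linear system \eqref{lin} with these rates and with the initial data of $v$. By uniqueness for the linear system, $\hat v=v$ on $[0,l+1]$. We apply Theorem \ref{cons} to each of the $d$ coordinates of $\hat v$. We obtain a vector $\hat v^*$ such that, for each $n\ge n_0$,
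$$\int_0^\infty|\hat v_i(t)-\hat v^*|\,dt\le dMF_0n^a$$
outside a set of density at most $de^{-6n}$. The agents that belong to this set or have a neighbor in it have density at most $d(k+1)e^{-6n}\le e^{-4n}$. All the other agents satisfy $\sigma_i(l+1)\le2dMF_0n^a$. This proves \eqref{ind} for $l+1$.

The sets in \eqref{ind} increase with $l$, so the same bound holds for $\sup_t\sigma_i(t)$. By Lemma \ref{length} and \eqref{close}, the true rates $\tilde\psi(r_{ij})$ satisfy \eqref{W}. Theorem \ref{cons} therefore applies to each coordinate of $v$.

Since $N\ge4$, we have $n_0+\ln N\le2n_0\ln N$, and \eqref{cons1} gives \eqref{fl1}. Estimate \eqref{cons2}, with $n_0n$ in place of $n$, gives \eqref{fl2}. For $n=2\ln N$ the set in \eqref{fl2} is empty, and \eqref{fl3} follows after increasing $C$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
The conclusions become stronger when $a$ decreases. In cases (i) and (ii) we have $1/(1-\beta)<2$, so there we may assume $a<2$. In all cases $a\beta<a-1$, and we fix $\nu\in(a\beta,a-1)$. It remains to choose $n_0$ so that Proposition \ref{boot} applies.

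\emph{Cases {\rm(i)} and {\rm(iii)}.} Take $n_0=k^{1/(3a)}$, so that $M$ does not depend on $k$. Choose $\delta\in(0,1/(3a))$ with $a\beta(1+3\delta)<\nu$. If $k_0$ is large, then $n_0\ge n_*$ and $d(k+1)\le e^{n_0}$, and in case (i) condition (A) holds. In case (iii) we have $\ln N\le k^\delta<n_0$, which is (B). For $n\ge n_0$ we have $k^\delta\le n^{3a\delta}$. Hence
$$K_0\big(1+X_0+3dMF_0n^a\big)^{-\beta}\ge K_0(2+3dM)^{-\beta}n^{-a\beta(1+3\delta)}\ge n^{-\nu},$$
again if $k_0$ is large. This is \eqref{close}.

\emph{Case {\rm(ii)}.} Choose $n_0\ge n_*$ so large that $d(k+1)\le e^{n_0}$, that (A) holds, and that $K_0(2+R)^{-\beta}n_0^{\nu-a\beta}\ge1$. This fixes $M$, and we put $\varepsilon_0=1/(3dM)$. For $n\ge n_0$,
$$K_0\big(1+X_0+3dMF_0n^a\big)^{-\beta}\ge K_0(2+R)^{-\beta}n^{-a\beta}\ge n^{-\nu}.$$
So \eqref{close} holds in this case as well, and the proof is complete.
\end{proof}

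\end{document}
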